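# Robust PCA in General Position Is Hard Far Below Its Uniqueness Threshold, Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to a squared logarithm and assuming NP ≠ RP, how many adversarial errors can be removed in polynomial time from a low-rank matrix in general position. We consider exact recovery of $n\times n$ rational matrices of rank $r$, with $2r\le n\le \mathrm{poly}(r)$. General position means that every submatrix has the rank it would have for generic data. A random consensus algorithm corrects a fraction $1/(24r)$ of every row and column. We show that correcting a fraction $O(\log^2(n/r)/r)$ is NP-hard under randomized reductions. This holds even if the error locations are revealed, the matrix is incoherent, and it would remain uniquely determined under a fraction $r^{-\delta}$ of errors, for any fixed $\delta>0$. For $n=2r$, a constant number of errors per row and column already makes recovery hard, although $n^{1-\delta}$ errors could be corrected given unlimited time. The result is worst-case, and does not cover fixed distributions such as Gaussian factors.

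## 1 Introduction

Data matrices from imaging, networks and recommender systems are often of low rank except in a few grossly wrong entries. Robust principal component analysis (RPCA) asks to recover a rank-$r$ matrix $L$ from $M=L+S$, where $S$ is sparse. If the errors are placed at random and $L$ is suitably incoherent, convex programming corrects a constant fraction of them [1]. If an adversary places them, the guarantees for convex [2, 3] and nonconvex [4] methods stop at a fraction of order $1/r$ per row and column.

The usual explanation for this barrier is ambiguity. A matrix with $r$ all-ones diagonal blocks is perfectly incoherent, yet changing a fraction $1/r$ of each row erases it. This example is very degenerate, so one may hope that the barrier disappears for data in general position. Pimentel-Alarcón and Nowak [5] replaced incoherence by genericity, and recovered $L$ by testing the ranks of small submatrices. Their algorithm, R2PCA, runs in polynomial time with error fractions of order $1/r^2$ per row and $1/r$ per column. At order $1/r$ per row, their bound becomes exponential in $r$. This leaves a basic question: if $L$ is in general position and far from ambiguous, can an efficient algorithm go substantially past $1/r$?

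Our main result is that it cannot, in the worst case, unless NP = RP. Exact recovery is hard at an error fraction $O(\log^2(n/r)/r)$, for matrices that are simultaneously in general position, incoherent, and identifiable up to a fraction $r^{-\delta}$. The algorithm may even be told where the errors are, so the result also applies to matrix completion. We complement it with a short algorithm for the fraction $1/(24r)$.

Many forms of matrix completion and RPCA are known to be hard [6–9], including completion of incoherent matrices from 90% of their entries [7] and low-rank plus diagonal decomposition [10]. To our knowledge, none of these results provides general position, or a uniqueness radius larger than the number of errors. Chen [11] obtains a statistical–computational gap from the planted clique conjecture, with a constant error rate and rank above $\sqrt n$. For whole-column outliers, Hardt and Moitra [12] give an algorithm under general position and a matching lower bound from small set expansion, but their hard instances are not in general position. For linear codes, hardness within half the minimum distance was recently proved by Kudria and Luo [13]. That problem becomes linear algebra once the error locations are known, so its hardness has a different source from ours.

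The main idea is to replace each entry of a small hard instance by a large block, and to change basis generically in every block row and column. The unknown diagonal entries become scalar blocks, which stay diagonal. We prove that every other sparse correction can be rounded back to a solution of the small instance, by differentiating with respect to the changes of basis. A sparse mixing step then puts the matrix in general position.

Several ingredients are borrowed. Reading a subset sum from a polynomial coefficient is familiar from Reed–Solomon decoding [14]. Replacing scalars by blocks is the blow-up used for noncommutative rank [15]. Counting parameters to exclude sparse changes comes from matrix rigidity [16, 17].

## 2 Model and Main Results

We are given $r$ and a rational $n\times n$ matrix

$$M=L+S,$$

where $L$ is rational of rank $r\le n/2$. Let $\Omega$ be the support of $S$. Call a matrix *$\varepsilon$-sparse* if each row and each column has at most $\varepsilon n$ nonzero entries. The coherence of an $r$-dimensional subspace $U$ is $\frac nr\max_i\|P_Ue_i\|^2$, where $P_U$ is the orthogonal projection onto $U$. We use the following assumptions.

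**(A1)** Every minor of $L$ of size at most $r$ is nonzero.

**(A2)** Every submatrix of $M$ has the rank it would have if the nonzero entries of $S$ were independent indeterminates.

**(A3)** $S$ is $\varepsilon$-sparse.

**(A4)** The row and column spaces of $L$ have coherence at most $6$.

**(A5)** There is no $L'\ne L$ of rank at most $r$ such that $L-L'$ is $2\tau$-sparse.

**A1** and **A2** express general position, and **A4** is the standard incoherence condition. **A5** says that $L$ is identifiable under *every* $\tau$-sparse corruption, even one with unknown support and adversarial values.

Our main theorem states that all five assumptions together do not make recovery tractable, even when $\varepsilon$ is far smaller than $\tau$. Running times are measured in the bit length of the input. The proof is in Appendix A.

**Theorem 1.** *There is an absolute constant $\kappa$ with the following property. Fix $0<\delta<1$ and a polynomial-time computable function $n=n(r)$ with $2r\le n\le r^{O(1)}$. Put*

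$$\varepsilon=\frac{\kappa\log^2(n/r)}{r},\qquad \tau=r^{-\delta}.$$

*Suppose that a randomized polynomial-time algorithm, given $M$, $r$ and $\Omega$, returns $L$ with probability at least $2/3$ whenever $r$ is sufficiently large and* **A1**–**A5** *hold. Then* NP = RP. *The same conclusion holds if it only returns a basis of the column space of $L$.*

The next theorem, proved in Appendix B, shows that this value of $\varepsilon$ is nearly the smallest possible.

**Theorem 2.** *Let* **A1**–**A3** *hold with $\varepsilon\le 1/(24r)$. Then Algorithm 2 returns $L$ in polynomial time with probability at least $1-1/n$.*

**Remark 1.** The two error fractions differ by a constant factor when $n=O(r)$. Also, **A5** forces $\tau<1/2$, so Theorem 2 solves every instance with $\tau/\varepsilon\ge12r$. Theorem 1 gives hardness with $\tau/\varepsilon\ge r^{1-2\delta}$ for every $\delta>0$. Hence the exponent of this gap is optimal.

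## 3 Reduction

We reduce from the following form of subset sum. Given distinct positive integers $c_1,\dots,c_m$ and integers $\sigma$ and $2\le h\le m$, a *solution* is a set $J\subset\{1,\dots,m\}$ with $|J|=h$ and $\sum_{j\in J}c_j=\sigma$. We may assume that there is exactly one solution (Appendix A.4). The reduction has three parts.

**Encoding.** Let $\mathcal P_k$ be the space of polynomials in $t$ of degree less than $k$, with the values at $-1,\dots,-k$ as coordinates. Put

$$T=\{-1,\dots,-6m\},\qquad N=12m,\qquad f=\prod_{j=1}^m(t-c_j),\qquad x_0=t^h-\sigma t^{h-1}.$$

For $\zeta=(z,w,z',w')\in\mathcal P_m\times\mathcal P_{m+h-2}\times\mathcal P_m\times\mathcal P_{2m}$, define two vectors of length $N$ by evaluating pairs of polynomials on $T$:

$$\Phi\zeta=(z;\ x_0z+w+t^{3m}z')|_T,\qquad \Psi\zeta=(w;\ fz+t^{3m}w')|_T.$$

For an $N\times N$ diagonal matrix $D$, let

$$H_0(D)=\begin{bmatrix}D&-\Psi\\ I&-\Phi\end{bmatrix},\qquad r_0=15m+h-2.$$

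The rank of $H_0(D)$ is smallest when $D$ describes a suitable factorization of $f$.

**Lemma 1.** *For every complex diagonal $D$, $\operatorname{rank}H_0(D)\ge r_0$. Equality holds exactly for one integer matrix $D_J$ per solution $J$, and $J$ can be computed from $D_J$ in polynomial time. Moreover, neither the row space nor the column space of $H_0(D_J)$ contains*

*(i) a nonzero vector supported on at most $m$ of the first $N$ coordinates, or*

*(ii) a coordinate vector.*

Let $H(D)$ be the direct sum of $H_0(D)$ and $r_0$ copies of the all-ones $2\times2$ matrix. It has size $p\times q$, where $q\le p=24m+2r_0\le56m$. Its rank is at most $2r_0$ only for $D=D_J$, and $H:=H(D_J)$ still satisfies (ii).

**Inflating.** Take invertible $B\times B$ matrices $G_1,\dots,G_p$ and $G'_{N+1},\dots,G'_q$, and set $G'_i=G_i$ for $i\le N$. With $G=\operatorname{diag}(G_i)$ and $G'=\operatorname{diag}(G'_i)$, define

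$$Y(D)=G\,(H(D)\otimes I_B)\,G'^{-1},\qquad Y=Y(D_J).$$

Then $Y$ has rank $r:=2r_0B$. Since $G_i(\lambda I)G_i^{-1}=\lambda I$,

$$Y(D)=Y(0)+\begin{bmatrix}D\otimes I_B&0\\0&0\end{bmatrix}.\tag{1}$$

So only the first $\nu:=NB$ diagonal entries of $Y$ depend on $J$. We call the first $\nu$ coordinates *hidden*. Note that $\nu\ge3r/8$ and $pB\le1.8r$.

Say that a matrix $X$ is *$s$-isolated* if $\operatorname{rank}(X-E)>\operatorname{rank}X$ for every nonzero complex $E$ with at most $s$ nonzero entries per row and column. Say that $G,G'$ are *generic* if the entries of $G_1,\dots,G_p,G'_{N+1},\dots,G'_q$ are algebraically independent over $\mathbb Q$. The central step is that inflating turns uniqueness into isolation.

**Lemma 2.** *Let $J$ be the only solution, let $G,G'$ be generic, and let $1\le s\le B/(8p^3)$. Then $R_0YC_0^{\mathsf T}$ is $s$-isolated for all invertible rational matrices $R_0,C_0$.*

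**Mixing.** Finally we form $L=RYC^{\mathsf T}$. The matrices $R$ and $C$ are sparse on the hidden coordinates, so few entries of $L$ depend on $J$. Algorithm 1 gives the details.

> **Algorithm 1: Construction of a hard instance**
>
> **Input:** $c_1,\dots,c_m,\sigma,h$.
>
> 1. Set $B=m^{\lceil5/\delta\rceil}$, $r=2r_0B$, $n=n(r)$, $\Lambda=2^{n^3}$ and $K=\lceil\kappa_1\log(n/r)\rceil$, where $\kappa_1$ is a large absolute constant. All random integers below are independent and uniform in $\{1,\dots,\Lambda\}$.
> 2. Fill $G_1,\dots,G_p,G'_{N+1},\dots,G'_q$ with random integers.
> 3. Draw independent uniform permutations $\pi_1,\dots,\pi_K$ of $\{1,\dots,n\}$. For $1\le a\le n$, let $W_a=\{\pi_k(a)\bmod\nu:k\le K\}$, viewed as a set of hidden coordinates.
> 4. Build $R$ of size $n\times pB$. Row $a$ has *type* $a\bmod pB$. Its *free positions* are its type, the set $W_a$, and all non-hidden coordinates. Put random integers there and zeros elsewhere. Then add $10n\Lambda$ at its type.
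> 5. Build $C$ of size $n\times qB$ in the same way, with types modulo $qB$.
> 6. Let $\Omega$ consist of the pairs $(a,b)$ such that row $a$ of $R$ and row $b$ of $C$ share a hidden free position.
> 7. Let $M$ equal $RY(0)C^{\mathsf T}$ off $\Omega$, and fill $\Omega$ with random integers.
>
> **Output:** $M$, $r$, $\Omega$.

This takes polynomial time and does not use $J$. By (1), $M$ agrees with $L$ off $\Omega$.

## 4 More about the Assumptions

In the model of [5], the low-rank matrix and the error values have absolutely continuous distributions, so **A1** and **A2** hold with probability 1. Conversely, these two assumptions fix the outcome of every rank test on a submatrix. Suppose a $j\times j'$ submatrix of $M$ has *matching number* $k$, meaning that $k$ is the largest number of its errors that lie in distinct rows and columns. Then

$$\text{its rank is }\min\{j,\ j',\ r+k\}.\tag{2}$$

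To see this, expand an $\ell\times\ell$ minor in the indeterminates of **A2**. The coefficient of a matching of $i$ errors is, up to sign, a minor of $L$ of size $\ell-i$. By **A1**, it is nonzero exactly when $\ell-i\le r$.

Thus Theorem 1 applies to every algorithm whose correctness follows from generic submatrix ranks, incoherence and identifiability, whatever operations it performs.

The theorem has limits. The hard instances are rational and so form a null set. We do not exclude an exact-arithmetic algorithm that succeeds almost everywhere by using consequences of genericity beyond **A1** and **A2**. The entries have polynomially many bits, and we do not claim that the instances are well conditioned. Finally, their rows have more errors than the guarantee in [5] allows, so we do not decide whether R2PCA can be made polynomial throughout its own range.

## 5 Handling Fewer Errors

R2PCA discards a sampled submatrix as soon as it contains an error. Equation (2) lets us clean the sample instead, much as Hardt and Moitra [12] do for whole-column outliers. This is enough to reach order $1/r$ in polynomial time.

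> **Algorithm 2: Random consensus with cleaning**
>
> **Input:** $M$, $r$.
>
> Repeat $\lceil54\ln n\rceil$ times:
>
> 1. Select $2r$ rows and $2r$ columns uniformly at random.
> 2. While their submatrix has rank above $r$, delete a row or column whose deletion lowers the rank.
> 3. Choose sets $\mathcal A,\mathcal B$ of $r$ remaining rows and columns, and record $M_{:,\mathcal B}M_{\mathcal A,\mathcal B}^{-1}M_{\mathcal A,:}$.
>
> Abandon a trial if one of its steps is impossible.
>
> **Output:** the most frequent recorded value of each entry.

## 6 Conclusions

Unless NP = RP, the worst-case threshold for efficient exact RPCA under **A1**–**A2**, with $2r\le n\le\mathrm{poly}(r)$, lies between $1/(24r)$ and $O(\log^2(n/r)/r)$. The barrier persists for incoherent matrices that remain identifiable at a much higher error rate. It remains open whether the logarithms can be removed, whether $\tau$ can be made constant, and whether hardness extends to the absolutely continuous model of [5].

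## References

[1] E. Candès, X. Li, Y. Ma and J. Wright, *Robust principal component analysis?*, Journal of the ACM, 2011.

[2] V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky, *Rank-sparsity incoherence for matrix decomposition*, SIAM Journal on Optimization, 2011.

[3] D. Hsu, S. Kakade and T. Zhang, *Robust matrix decomposition with sparse corruptions*, IEEE Transactions on Information Theory, 2011.

[4] P. Netrapalli, U. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain, *Non-convex robust PCA*, NIPS, 2014.

[5] D. Pimentel-Alarcón and R. Nowak, *Random consensus robust PCA*, AISTATS, 2017.

[6] R. Peeters, *Orthogonal representations over finite fields and the chromatic number of graphs*, Combinatorica, 1996.

[7] M. Hardt, R. Meka, P. Raghavendra and B. Weitz, *Computational limits for matrix completion*, COLT, 2014.

[8] D. Chawin and I. Haviv, *New hardness results for low-rank matrix completion*, MFCS, 2025.

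[9] N. Gillis and S. Vavasis, *On the complexity of robust PCA and ℓ1-norm low-rank matrix approximation*, Mathematics of Operations Research, 2018.

[10] L. Tunçel, S. Vavasis and J. Xu, *Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices*, arXiv:2209.05678, 2022.

[11] Y. Chen, *Incoherence-optimal matrix completion*, IEEE Transactions on Information Theory, 2015.

[12] M. Hardt and A. Moitra, *Algorithms and hardness for robust subspace recovery*, COLT, 2013.

[13] S. Kudria and J. Luo, *Hardness of unique shortest vectors and bounded distance decoding*, arXiv:2611.09497, 2026.

[14] Q. Cheng and E. Murray, *On deciding deep holes of Reed–Solomon codes*, TAMC, 2007.

[15] G. Ivanyos, Y. Qiao and K. Subrahmanyam, *Non-commutative Edmonds' problem and matrix semi-invariants*, Computational Complexity, 2017.

[16] L. Valiant, *Graph-theoretic arguments in low-level complexity*, MFCS, 1977.

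[17] A. Kumar, S. Lokam, V. Patankar and J. Sarma, *Using elimination theory to construct rigid matrices*, Computational Complexity, 2014.

[18] J. Schwartz, *Fast probabilistic algorithms for verification of polynomial identities*, Journal of the ACM, 1980.

[19] R. Rado, *A theorem on independence relations*, Quarterly Journal of Mathematics, 1942.

[20] J. Heintz, *Definability and fast quantifier elimination in algebraically closed fields*, Theoretical Computer Science, 1983.

[21] K. Mulmuley, U. Vazirani and V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica, 1987.

# Supplementary Material

## A Proof of Theorem 1

We first prove Lemmas 1 and 2. We then verify **A1**–**A5** for the output of Algorithm 1, and finish the reduction.

### A.1 Proof of Lemma 1

Write $D=\operatorname{diag}(d;e)$, where $d$ and $e$ are functions on $T$. The kernel of $H_0(D)$ consists of the vectors $(\Phi\zeta,\zeta)$ such that, on $T$,

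$$dz=w,\qquad e\,(x_0z+w+t^{3m}z')=fz+t^{3m}w'.\tag{3}$$

If $z=z'=0$, then $w=w'=0$. So the kernel has dimension at most $2m$. There are $17m+h-2$ columns, so the rank is at least $r_0$. Equality holds exactly when every pair $(z,z')$ extends to a solution of (3).

Assume equality. We use repeatedly that polynomials of degree less than $6m$ that agree on $T$ are equal.

- The pair $(1,0)$ shows that $d=\xi|_T$ for some $\xi\in\mathcal P_{m+h-2}$.
- The pair $(t^{m-1},0)$ shows that $t^{m-1}\xi\in\mathcal P_{m+h-2}$. Hence $\deg\xi\le h-2$.
- The pair $(0,1)$ shows that $e=y|_T$ for some $y\in\mathcal P_{2m}$.
- With $x=x_0+\xi$, the pair $(1,0)$ now gives $xy-f=t^{3m}w'$. The left side has degree less than $3m$, so $xy=f$.

Thus $x$ is a monic divisor of $f$ of degree $h$ whose roots sum to $\sigma$. That is, $x=\prod_{j\in J}(t-c_j)$ for a solution $J$.

Conversely, a solution $J$ defines $x$, $\xi=x-x_0$, $y=f/x$ and $D_J=\operatorname{diag}(\xi|_T;y|_T)$. Then $\zeta=(z,\xi z,z',yz')$ solves (3) for all $z,z'$. Interpolation recovers $x$, and hence $J$, from $D_J$.

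*Proof of (i).* A vector in the column space whose last $N$ entries vanish has first part $D_J\Phi\zeta-\Psi\zeta$. This evaluates two polynomials of degree less than $5m$ on $6m$ points, so it is zero or has more than $m$ nonzero entries.

The first $N$ coordinates of the kernel vectors are $(z;\ xz+t^{3m}z')|_T$. We can prescribe any $m$ of them, by interpolating first $z$ and then $z'$. Since the row space annihilates the kernel, (i) holds for it too.

*Proof of (ii).* For $t<0$ we have $y(t)\ne0$, because $y$ has only positive roots. Also $\xi(t)\ne0$, because all its terms have sign $(-1)^h$ and $h\ge2$. Hence the $\zeta$ given by $z=z'=1$ has no zero coordinate. Together with (i), this proves (ii) for the row space.

For the column space, (i) excludes the coordinate vectors $e_i$ with $i\le N$. Column $i$ equals $(D_J)_{ii}e_i+e_{N+i}$ with $(D_J)_{ii}\neq0$, so $e_{N+i}$ is excluded as well. □

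### A.2 Proof of Lemma 2

We need a fact about Sylvester-type maps.

**Lemma 3.** *Let $\varphi(A)=XAF-X'AF'$ act on $A\in\mathbb C^{B\times B}$, and let $\ell=\operatorname{rank}X\ge1$. There is $\lambda\in\mathbb C$ such that $\ell\cdot\operatorname{rank}(F-\lambda F')$ is at most the rank of the linear map $\varphi$.*

*Proof.* Choose $Z_1,Z_2$ with $Z_1XZ_2=I_\ell$. After a conjugation, we may assume that $\Theta=Z_1X'Z_2$ is triangular. The map $A_0\mapsto Z_1\varphi(Z_2A_0)=A_0F-\Theta A_0F'$ is block triangular with respect to the $\ell$ rows of $A_0$. Its diagonal blocks are $F-\Theta_{jj}F'$, so their ranks sum to at most $\operatorname{rank}\varphi$. □

Let $\theta(E)$ be the transcendence degree over $\mathbb Q$ of the field generated by the entries of $E$. The next lemma is the rounding step. In it, $E$ may depend on $G$ and $G'$ in any way.

**Lemma 4.** *Let $J$ be the only solution and let $G,G'$ be generic. Suppose $\operatorname{rank}(Y-E)\le r$ and $p\eta<B$, where $\eta=\sqrt{\theta(E)+p}$. Then the restriction of $E$ to $\ker Y$ has rank at most $p\eta$.*

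*Proof.* We process the block rows $i=1,\dots,p$ in order. At step $i$ we either delete block row $i$ from both matrices, or replace block row $i$ of $E$ by one that has $\lambda_iI_B$ on the diagonal and zeros elsewhere. For $i>N$ the replacement is zero. Write $\tilde Y,\tilde E$ for the current matrices. Each step introduces at most one new number, so always $\theta(\tilde E)\le\eta^2$.

Consider step $i$. Let $\mathbb K$ be the field generated by the entries of $G,G',\tilde E$. Let the columns of $P$ and $Q$ be bases over $\mathbb K$ of the left and right kernels of $\tilde Y-\tilde E$. A subscript $i$ will denote block row $i$.

Extend the entries of the generic blocks to a transcendence basis of $\mathbb K$. For each $A\in\mathbb C^{B\times B}$ there is a unique derivation $\partial_A:\mathbb K\to\mathbb C$ with $\partial_AG_i=AG_i$ that vanishes on the rest of this basis. It depends linearly on $A$. A derivation that vanishes on a transcendence basis of $\mathbb Q(\tilde E)$ vanishes on $\tilde E$. Hence $\partial_A\tilde E=0$ for all $A$ in a subspace of codimension at most $\eta^2$.

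For such $A$, differentiate $(\tilde Y-\tilde E)Q=0$ and multiply by $P^{\mathsf T}$. This gives $P^{\mathsf T}(\partial_A\tilde Y)Q=0$. Therefore the linear map

$$A\ \longmapsto\ P^{\mathsf T}(\partial_A\tilde Y)Q=P_i^{\mathsf T}A\,(\tilde YQ)_i-\big((\tilde Y^{\mathsf T}P)_i\big)^{\mathsf T}A\,Q_i\tag{4}$$

has rank at most $\eta^2$. The second term comes from $\partial_AG_i^{-1}=-G_i^{-1}A$, and is absent when $i>N$. There are two cases.

*Case 1: $\operatorname{rank}P_i\le\eta$.* Delete block row $i$. This removes $B$ rows and lowers the dimension of the left kernel by at most $\eta$. So the rank of $\tilde Y-\tilde E$ falls by at least $B-\eta$.

*Case 2: $\operatorname{rank}P_i>\eta$.* If $i\le N$, Lemma 3 applied to (4) gives $\lambda_i$ with $\operatorname{rank}((\tilde YQ)_i-\lambda_iQ_i)\le\eta$. If $i>N$, it gives $\operatorname{rank}(\tilde YQ)_i\le\eta$. Make the replacement described above. The new matrix $\tilde Y-\tilde E$ has rank at most $\eta$ on the old kernel. So the new kernel contains a subspace of codimension at most $\eta$ in the old one, and the rank grows by at most $\eta$.

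Let $\mathcal I$ be the set of deleted indices. Put $\Delta=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, with $\lambda_i=0$ for $i\in\mathcal I$. By (1), the final difference is $Y(D_J-\Delta)$ without the block rows in $\mathcal I$. Its rank is a multiple of $B$, and is at most $2r_0B-|\mathcal I|B+p\eta$. Since $p\eta<B$, the matrix $H(D_J-\Delta)$ without the rows in $\mathcal I$ has rank at most $2r_0-|\mathcal I|$.

Restoring these rows gives $\operatorname{rank}H(D_J-\Delta)\le2r_0$. By Lemma 1 and uniqueness, $\Delta=0$. So deleting the rows in $\mathcal I$ lowers the rank of $H$ by $|\mathcal I|$, and the column space of $H$ contains every vector supported on $\mathcal I$. By (ii), $\mathcal I$ is empty.

Thus every step was in Case 2, and the final difference is $Y$. It follows that

$$\dim\big(\ker(Y-E)\cap\ker Y\big)\ \ge\ \dim\ker(Y-E)-p\eta\ \ge\ \dim\ker Y-p\eta.$$

The matrix $E$ vanishes on this intersection. □

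We now prove Lemma 2. Put $Y_*=R_0YC_0^{\mathsf T}$. Suppose that $E$ has rank $k\ge1$, has at most $s$ nonzero entries per row and column, and satisfies $\operatorname{rank}(Y_*-E)\le r$.

By (ii), $H$ has rational right and left kernel vectors $v,v'$ with no zero entries. Define

$$X=C_0^{-\mathsf T}G'(v\otimes I_B),\qquad X'=R_0^{-\mathsf T}G^{-\mathsf T}(v'\otimes I_B).$$

Then $Y_*X=0$ and $X'^{\mathsf T}Y_*=0$. The $qB^2$ entries of $X$ generate the same field as $G'_1,\dots,G'_q$, so they are algebraically independent. Likewise, so are the entries of $X'$.

Apply Lemma 4 to $R_0^{-1}EC_0^{-\mathsf T}$. Here $\eta^2\le spB+p\le2spB\le B^2/(4p^2)$, so

$$\operatorname{rank}(EX)\le B/2.\tag{5}$$

Next let $Z$ consist of $j$ independent rows of $E$, where $1\le j\le B$. We claim that $\operatorname{rank}(ZX)>j/2$. The map $X\mapsto ZX$ is onto the $j\times B$ matrices, and those of rank at most $\ell$ have codimension $(j-\ell)(B-\ell)$. So if the claim failed, $X$ would lie in a variety defined over $\mathbb Q(Z)$ of codimension at least $jB/4$. This would give

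$$qB^2=\theta(X)\le\theta(Z)+qB^2-jB/4,$$

which is impossible because $\theta(Z)\le js<jB/4$.

The claim and (5) imply $k<B$. Taking $j=k$ gives $\operatorname{rank}(EX)>k/2$. The same argument for columns gives $\operatorname{rank}(X'^{\mathsf T}E)>k/2$.

Take rank factorizations $Y_*=U_1V_1^{\mathsf T}$ and $E=U_2V_2^{\mathsf T}$. Since $V_1^{\mathsf T}X=0$, we have $\operatorname{rank}[V_1\ V_2]\ge r+\operatorname{rank}(EX)>r+k/2$. Similarly, $\operatorname{rank}[U_1\ U_2]>r+k/2$. Sylvester's rank inequality for $Y_*-E=[U_1\ U_2][V_1\ {-V_2}]^{\mathsf T}$ now gives

$$\operatorname{rank}(Y_*-E)>2(r+k/2)-(r+k)=r,$$

a contradiction. □

### A.3 The output satisfies A1–A5

Assume that $J$ is the only solution. We show that each assumption holds with probability $1-o(1)$ as $m\to\infty$. We use the Schwartz–Zippel lemma [18]: a nonzero polynomial of degree $g$ vanishes at our random integers with probability at most $g/\Lambda$. In particular, $G$ and $G'$ are invertible with probability $1-o(1)$.

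**Sparsity (A3).** Each row of $R$ or $C$ has at most $K+1$ hidden free positions. In each of these matrices, a hidden coordinate is free in at most $2(K+1)n/\nu$ rows. So each row and column of $\Omega$ has at most $2(K+1)^2n/\nu\le6(K+1)^2n/r$ elements. This gives **A3** for a suitable absolute $\kappa$.

**Incoherence (A4).** Write $R=10n\Lambda(R_{\rm type}+O)$, where $R_{\rm type}$ has a single 1 in each row, at its type. The operator norm of $O$ is at most $1/10$. So $R_{\rm type}+O$ has row norms at most $1.1$ and least singular value at least $0.9\sqrt{\lfloor n/(pB)\rfloor}$. Its column space contains the column space $U$ of $L$. Therefore

$$\|P_Ue_a\|^2\le\frac{1.21}{0.81\lfloor n/(pB)\rfloor}\le\frac{3pB}{n}\le\frac{6r}{n}.$$

The row space is treated in the same way.

**General position (A1).** First, any $4mB=\nu/3$ of the sets $W_a$ cover at least $11mB$ hidden coordinates. To see this, fix $\nu/3$ indices and $mB=\nu/12$ coordinates. At least $n/24$ integers in $\{1,\dots,n\}$ reduce to these coordinates. So one permutation maps all the fixed indices elsewhere with probability at most $e^{-\nu/72}$. The total failure probability is at most

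$$\binom n{\nu/3}2^\nu e^{-K\nu/72}\le(8en/r)^{\nu/3}\,2^\nu e^{-K\nu/72}\le e^{-\nu}$$

for large $\kappa_1$. Fix sets $W_a$ with this covering property.

After clearing denominators, each minor of $L$ is a polynomial of degree $n^{O(1)}$ in the random integers. There are at most $4^n$ minors. So it suffices to show that each minor of size at most $r$ is nonzero for *some* complex choice of $G,G'$ and of the free entries of $R,C$. Take $G,G'$ generic.

The direct sum defining $H$ gives $Y=Y_1\oplus Y_2$, where $Y_1$ comes from $H_0$. Both summands have rank $\rho=r/2\ge15mB$. Accordingly,

$$L=R_1Y_1C_1^{\mathsf T}+R_2Y_2C_2^{\mathsf T}.$$

Deleting a given set of at most $mB$ hidden rows does not lower the rank of $Y_1$. This is a Zariski open condition on $G,G'$, so it is enough to check one choice. List the deleted rows block by block, and label them cyclically modulo $B$. Labels within a block are distinct, and each label occurs at most $m$ times. Choose the blocks of $G,G'$ to be permutation matrices that realize these labels. Then $Y_1$ is a permuted direct sum of $B$ copies of $H_0(D_J)$, each losing at most $m$ of its first $N$ rows, and (i) applies.

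It follows that the non-hidden rows of $Y_1$, together with any $g$ hidden rows, have rank at least $\min\{\rho,\ \rho-11mB+g\}$.

Let $\mathcal V_a$ be the span of the rows of $Y_1$ at the free positions of row $a$ of $R_1$. Consider $j$ of these spaces, with $1\le j\le\rho$. If $j<4mB$, their sum has dimension at least $\rho-11mB\ge4mB>j$. Otherwise the covering property shows that it has dimension $\rho\ge j$.

Rado's theorem [19] says that a family of subspaces has linearly independent representatives if every $j$ of them span dimension at least $j$. Hence any prescribed $\rho$ rows of $R_1Y_1$ can be made independent. The same holds for columns of $Y_1C_1^{\mathsf T}$. Since $Y_1$ has rank $\rho$, any prescribed $\rho\times\rho$ minor of $R_1Y_1C_1^{\mathsf T}$ can be made nonzero.

Now fix a $j\times j$ submatrix with $j\le2\rho$. We can make the first summand of $L$ have rank at least $j-\rho$ on it. All entries of $R_2$ and $C_2$ are free, so the second summand can be any matrix of rank at most $\rho$. Choose it to make the submatrix invertible. This proves **A1**.

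**Generic errors (A2).** Condition on $L$ and $\Omega$. Each minor of $M$ is a polynomial of degree at most $n$ in the entries on $\Omega$. With probability $1-o(1)$, all those that are not identically zero are nonzero, and $M\ne L$ at every position of $\Omega$. So **A2** holds and $S$ has support exactly $\Omega$.

**Identifiability (A5).** Let $s=\lfloor B/(8p^3)\rfloor$. For large $m$ we have $s\ge B/(16p^3)$ and $2^s>2n$.

A *transversal* of $R$ or $C$ is a set containing one row of each type. These rows form an invertible matrix, because $\|O\|<1$. We first show that with probability $1-o(1)$,

$$L_{\mathcal A,\mathcal B}=R_{\mathcal A}YC_{\mathcal B}^{\mathsf T}\ \text{ is $s$-isolated for all transversals }\mathcal A,\mathcal B.\tag{6}$$

Condition on $R,C$, and fix $\mathcal A,\mathcal B$. The invertible choices of $G,G'$ violating (6) form a constructible set defined over $\mathbb Q$. By Lemma 2 it contains no generic point, so its Zariski closure is proper.

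To bound its degree, fix an admissible support for $E$ and a position $(a,b)$ in it. Introduce variables for $E$, for the inverses of the blocks, for matrices $U_1,V_1$ with $r$ columns, and for a scalar $u$. Impose the equations defining the inverses, together with

$$R_{\mathcal A}YC_{\mathcal B}^{\mathsf T}-E=U_1V_1^{\mathsf T},\qquad uE_{ab}=1.$$

These are $O(n^2)$ equations of degree at most 2. The violating set is a union of projections of $2^{O(n^2)}$ such varieties.

We use three facts from [20], where degree means the sum of the degrees of all components. A variety defined by $g$ quadratic equations has degree at most $2^g$. Taking the closure of a linear projection does not increase the degree. A proper closed set lies in a hypersurface of no larger degree.

There are at most $4^n$ pairs of transversals. So all choices violating (6) lie in one hypersurface of degree $2^{O(n^2)}=o(\Lambda)$. This proves (6).

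Now suppose that $L'\ne L$ has rank at most $r$ and that $E=L-L'$ is $2\tau_0$-sparse, where $\tau_0=1/(400p^4)$. Form transversals by choosing one index of each type uniformly and independently. Each type has at least $n/(2pB)$ indices. So for any row of $E$, the number of its nonzero entries in the chosen columns is a sum of independent Bernoulli variables with mean at most $4\tau_0pB\le s/6$. By the Chernoff bound, it reaches $s$ with probability at most $2^{-s}$. The same holds for each column and the chosen rows.

Since $2n2^{-s}<1$, some choice makes all $2n$ counts at most $s-1$. Pick $(a,b)$ with $E_{ab}\ne0$, and swap $a$ and $b$ into the transversals in place of the indices of their types. Then $E_{\mathcal A,\mathcal B}$ is nonzero and has at most $s$ nonzero entries per row and column. But $L'_{\mathcal A,\mathcal B}$ has rank at most $r$, contradicting (6).

Finally, $r^{-\delta}\le B^{-\delta}\le m^{-5}\le\tau_0$ for large $m$, because $p\le56m$. This proves **A5**.

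### A.4 Completing the reduction

Take an ordinary subset sum instance, with positive integers $\bar c_1,\dots,\bar c_m$ and target $\bar\sigma$. Bounded $m$, and solutions with at most one element, can be handled directly. Draw independent uniform weights $w_j\in\{1,\dots,4m^2\}$.

By the isolation lemma [21], any fixed nonempty family of subsets has a unique member of minimum weight with probability at least $1-1/(4m)$. The weights are distinct with probability at least $7/8$. Put $c_j=8m^3\bar c_j+w_j$. Try every $2\le h\le m$ and every target $\sigma=8m^3\bar\sigma+w$ with $0\le w\le4m^3$. If the original instance is solvable, then with probability at least $1/2$ the $c_j$ are distinct and one of these instances has exactly one solution.

For each of them, run Algorithm 1 and then the algorithm assumed in Theorem 1, stopping it at its time bound. On an instance with one solution, Appendix A.3 shows that we obtain $L$ with probability at least $2/3-o(1)$. If we only obtain its column space, we recover each column of $L$ from $r$ entries off $\Omega$, using **A1**.

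Since $R$ and $C$ have full column rank, $L$ determines $Y$. Equation (1) then gives $D_J$, and Lemma 1 gives $J$. We accept only after checking that $J$ solves the original instance. After a constant number of repetitions, this places subset sum in RP. Hence NP = RP. □

## B Proof of Theorem 2

Fix an entry $(a,b)$ and consider one trial. The sampled submatrix contains at most $4r^2\varepsilon$ errors in expectation, so it contains $r$ or more with probability at most $4r\varepsilon$. Row $a$ has an error in the sampled columns with probability at most $2r\varepsilon$. The same bound holds for column $b$ and the sampled rows. Thus none of these three events occurs with probability at least $1-8r\varepsilon\ge2/3$. Assume that none does.

Let $k$ be the matching number of the current submatrix. Initially $k\le r-1$, so both sides have length at least $r+k+1$. By (2), the rank is $r+k$, and deleting a row or column lowers the rank exactly when it lowers $k$. If $k>0$, such a row or column exists by König's theorem. Deleting it preserves the inequality on the side lengths. The loop therefore ends with $k=0$, that is, with an error-free submatrix.

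By **A1**, $M_{\mathcal A,\mathcal B}=L_{\mathcal A,\mathcal B}$ is invertible. The value recorded at $(a,b)$ is $L_{a,\mathcal B}L_{\mathcal A,\mathcal B}^{-1}L_{\mathcal A,b}=L_{ab}$.

By Hoeffding's inequality, a strict majority of the trials record this value, except with probability at most $n^{-3}$. A union bound over the $n^2$ entries gives the stated success probability. Each trial uses polynomially many rank computations and one inversion over $\mathbb Q$, so the running time is polynomial. □
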